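# Time–Sample Trade-offs for Sparse Multi-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sparse multi-index model, the label of a Gaussian input $x\in\mathbb R^d$ depends on $x$ only through $r=O(1)$ linear features, which together involve $k$ coordinates. The task is to recover the span of these features.

Let $s$ be the generative leap exponent of the link. For every $1\le t\le k$, we give an algorithm that runs in time $(nd)^{O(t)}$ and reaches error $\varepsilon$ from
$$n=O\Big(k\log\tfrac{ed}{k}\cdot\big[(k/t)^{s-1}+\varepsilon^{-2}\big]\Big)$$
samples. It knows neither the link nor the input covariance, which only has to be well conditioned. Thus every such model can be learned from $O(k^s\log d)$ samples in polynomial time, and from $O(k\log(ed/k))$ samples without a time limit. For general $s$, the best previous guarantee was $\widetilde O(k^s)$ samples, for a single index and isotropic inputs.

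For every link with $s\ge2$, we prove a low-degree lower bound that matches this trade-off up to constant factors when $k^2\le t\,d^{1-\Omega(1)}$. We also give a corresponding statistical query lower bound.

## 1 Introduction

Sparse multi-index models combine feature learning with variable selection. The learner receives $n$ independent pairs
$$x\sim N(0,\Sigma),\qquad y\sim P(\,\cdot\mid W^\top x). \tag{SMIM}$$
The matrix $W\in\mathbb R^{d\times r}$ has at most $k$ non-zero rows and is normalized by $W^\top\Sigma W=I_r$. The *link* $P$ is an arbitrary conditional law. The object to estimate is the *index space* $V=\operatorname{span}(W)$. We regard $r$ and $P$ as fixed while $k$ and $d$ grow.

Sparse linear regression and sparse phase retrieval are instances with $r=1$. Neural networks of fixed width with a sparse first layer are instances with $r>1$. Without sparsity, the sample complexity of efficient learning is described by one integer attached to the link, its generative leap exponent $s$. With sparsity, existing results cover a single index or special families of links.

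We determine how the sample size depends on $k$, $s$ and the running time for all links, in the regime where sparsity helps. Optimality is relative to low-degree polynomials and statistical queries.

### 1.1 Related work

#### 1.1.1 Index models without sparsity

Damian, Pillaud-Vivien, Lee and Bruna [DPLB24] introduced the generative exponent for $r=1$. Damian, Lee and Bruna [DLB25] extended it to $r>1$, where directions may have to be found in stages. They give an efficient algorithm using about $d^{\max(1,s/2)}$ samples, together with a low-degree lower bound. Latourelle-Vigeant and Misiakiewicz [LM26] study sample and runtime costs through harmonic analysis. All these sample sizes are at least linear in $d$.

#### 1.1.2 Sparse index models

When first conditional moments reveal all of $V$, sparse sliced inverse regression needs about $k\log d$ samples [LZL19]. When second moments do, about $k^2\log d$ samples suffice [NWL16, YBWL17]. Vural and Erdogdu [VE24] analyze pruned networks on certain sparse index models. Their bounds use the information exponent, which can be much larger than the generative exponent.

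The closest result is due to Chen, Wu, Lu, Yang and Wang [CWL+25]. For $r=1$ and isotropic inputs, they give a polynomial-time algorithm using $\widetilde O(k^s)$ samples and a nearly matching statistical query bound. This leaves a first question: *do about $k^s$ samples suffice for every sparse multi-index model?*

#### 1.1.3 Trading time for samples

In sparse PCA, one can enumerate short seed vectors and complete a seed by one linear step. This gives a continuous trade-off between time and signal strength [DKWB19, HSV20]. Choo and d'Orsi [CdO21] develop this *limited brute force* technique for sparse tensors with additive Gaussian noise and prove low-degree lower bounds. Arpino and Venkataramanan [AV23] give low-degree evidence for such a trade-off in sparse phase retrieval and mixed regression. The second question is: *what is the trade-off for a general link?*

Applying a tensor algorithm to an empirical Hermite tensor meets three obstacles.

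- The noise is heavy-tailed. One sample can contribute $t^{s/2}/n$ to the score of a $t$-sparse seed, which exceeds the signal $(t/k)^{s/2}$ once $n<k^{s/2}$.
- Hermite tensors depend on $\Sigma$, which cannot be learned in full when $n\ll d$.
- Later directions must be found by conditioning on inexact estimates of earlier ones.

We keep the seed enumeration, but complete each seed by a sparse regression.

### 1.2 Results

Error is measured by $\operatorname{dist}(\widehat V,V)=\|\Pi_{\widehat V}-\Pi_V\|$, the operator norm of the difference of the orthogonal projectors.

#### 1.2.1 One algorithm for all links

**Theorem 1 (Algorithm, informal).** *Consider (SMIM) with leap exponent $s$ and an unknown, well-conditioned $\Sigma$. Let $1\le t\le k$ and suppose that*
$$n\gtrsim k\,(k/t)^{s-1}\log(ed/k).$$
*Then an algorithm running in time $(nd)^{O(t)}$ returns, with probability $0.99$, a subspace with*
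$$\operatorname{dist}(\widehat V,V)\lesssim\sqrt{k\log(ed/k)/n}.$$
*The algorithm is given neither $P$ nor $s$.*

Nothing is assumed about the sizes of the non-zero entries of $W$, or about how the supports of its columns overlap. At constant accuracy, the theorem reads as follows.

| Time | Samples |
|---|---|
| $\operatorname{poly}(d)$ | $k^s\log(ed/k)$ |
| $d^{O(k^a)}$, $0<a<1$ | $k^{s-a(s-1)}\log(ed/k)$ |
| $d^{O(k)}$ | $k\log(ed/k)$ |

For example, the parity of $r$ halfspaces with orthonormal sparse normals has $s=r$. It is therefore learned in polynomial time from $O(k^r\log d)$ samples. The error rate in Theorem 1 is minimax optimal for regular links (Section 6).

#### 1.2.2 Matching lower bounds

**Theorem 2 (Lower bounds, informal).** *Fix any link with $s\ge2$ and let $\Sigma=I$. Suppose that $k^2\le t\,d^{1-\Omega(1)}$ and that $t/k$ is below a small constant.*

1. *If $n\le c\,k(k/t)^{s-1}\log d$, then polynomials of degree $t\log d$ cannot distinguish the model from one in which part of $V$ has been removed.*
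2. *Under a finite $\chi^2$ condition, recovering $V$ by statistical queries of tolerance $C(t/k)^{s/2}$ takes $\Omega(d^t)$ queries.*

Degree $t\log d$ is the usual proxy for time $d^{\Theta(t)}$, and $\log(ed/k)\asymp\log d$ in this regime. So the first part matches Theorem 1, including the logarithm.

The second part gives the same curve. Answering $d^t$ fixed queries to tolerance $\tau$ by sample averages takes about $\tau^{-2}t\log d$ samples.

**Remark.** These lower bounds concern restricted models of computation, and low-degree predictions can fail [JV26]. We do not claim that our algorithm is optimal when $k^2\gg td$. For polynomial time and $\Sigma=I$, however, Theorem 12 covers all $k$. Combined with Theorem 1 and [DLB25], it places the threshold at $\min(k,\sqrt d)^s$ up to logarithms, for $s\ge2$.

### 1.3 Notation and outline

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms. The norm $\|v\|_{(k)}$ is the Euclidean norm of the $k$ largest entries of $v$ in absolute value. Set
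$$L=k\log(ed/k),\qquad \delta=\sqrt{L/n}\ge n^{-1/2},\qquad \operatorname{cas}\theta=\cos\theta+\sin\theta .$$
Constants $C,c>0$ and those inside $O(\cdot)$ depend only on $P$ (hence on $r$ and $s$) and on the bound $\Lambda$ in Model 3. They may change from line to line. Running times count arithmetic operations and evaluations of sine and cosine.

**Outline.** Section 2 presents the algorithm and Section 3 collects background. Section 4 proves Theorem 1, Section 5 proves Theorem 2, and Section 6 gives the minimax bound. Appendix A relates our exponent to that of [DLB25]. Appendix B contains the deferred proofs.

## 2 Recovering the index space via seeded regressions

Our proofs apply to a slightly larger model.

**Model 3.** *Let $P$ be a law of $(z,y)\in\mathbb R^r\times\mathbb R$ with $z$ sub-Gaussian and $\mathbb E zz^\top=I_r$. Let $\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I$. Let $W\in\mathbb R^{d\times r}$ have at most $k$ non-zero rows and satisfy $W^\top\Sigma W=I_r$. A sample is a pair $(x,y)$ with*
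$$x=\Sigma Wz+(I-\Sigma WW^\top)\xi,\qquad \xi\sim N(0,\Sigma)\text{ independent of }(z,y).$$

Here $W^\top x=z$ and $\mathbb E xx^\top=\Sigma$. Gaussian $z$ gives (SMIM). A constant label and non-Gaussian $z$ give sparse non-Gaussian component analysis, so our results cover that problem too.

### 2.1 Regression vectors inside the index space

For a threshold $b\in\mathbb R$, define
$$f_b(m)=e^{\|m\|^2/2}\,\mathbb E\big[\mathbf 1_{y\le b}\operatorname{cas}\langle m,z\rangle\big],\qquad m\in\mathbb R^r.$$
On any fixed ball, each derivative of $f_b$ is bounded uniformly in $b$, because $z$ has all moments. For a *probe* $a\in\mathbb R^d$, define
$$\mu_b(a)=\mathbb E\big[\mathbf 1_{y\le b}\operatorname{cas}\langle a,x\rangle\big],\qquad \nu_b(a)=\mathbb E\big[\mathbf 1_{y\le b}\operatorname{cas}'\langle a,x\rangle\,x\big].$$

The variable $\langle a,x\rangle$ is the sum of $\langle W^\top\Sigma a,z\rangle$ and an independent centered Gaussian of variance $a^\top\Sigma a-\|W^\top\Sigma a\|^2$. Hence
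$$e^{a^\top\Sigma a/2}\mu_b(a)=f_b(W^\top\Sigma a).$$
Differentiating in $a$ gives
$$\beta_b(a):=\Sigma^{-1}\nu_b(a)+\mu_b(a)\,a=e^{-a^\top\Sigma a/2}\;W\,\nabla f_b(W^\top\Sigma a). \tag{1}$$

The middle expression is the population least-squares coefficient vector for the response $\mathbf 1_{y\le b}\operatorname{cas}'\langle a,x\rangle+\mu_b(a)\langle a,x\rangle$. The last expression lies in $V$, whatever the probe. In particular, $\beta_b(a)$ is $k$-sparse.

Identity (1) is a form of the Stein identity used by Blanchard et al. [BKS+06]. We estimate $\beta_b(a)$ by a penalized variant of the Dantzig selector [CT07].

> **Algorithm 1 (Completing a probe).**
> **Input:** the samples, $k$, $\Lambda$, a probe $a$ and a threshold $b$.
> 1. Set $\widehat\mu=\frac1n\sum_i\mathbf 1_{y_i\le b}\operatorname{cas}\langle a,x_i\rangle$ and $T_i=\mathbf 1_{y_i\le b}\operatorname{cas}'\langle a,x_i\rangle+\widehat\mu\langle a,x_i\rangle$.
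> 2. Over $\|\beta\|\le n$, minimize to additive accuracy $n^{-1/2}$ the convex function
> $$\frac{\|\beta\|_1}{\sqrt k}+50\Lambda\,\Big\|\frac1n\sum_i x_i\big(T_i-\langle x_i,\beta\rangle\big)\Big\|_{(k)}.$$
> 3. **Return** $\widehat\beta_b(a)$, the solution truncated to its $k$ largest entries in absolute value.

The error is $O(\delta)$ simultaneously for all thresholds and all bounded $O(k)$-sparse probes. We may therefore choose probes adaptively and reuse the same samples.

### 2.2 A single index

For intuition, take $r=1$, $\Sigma=I$ and $W=w$. For a suitable $b$, we have $|f_b'(m)|\asymp|m|^{s-1}$ near zero. Some $t$-sparse unit seed $u$ has $\langle w,u\rangle\ge\sqrt{t/k}$.

A suitable multiple of $u$ thus yields a vector $\beta_b$ parallel to $w$, of length about $(t/k)^{(s-1)/2}$. This exceeds the error $\delta$ when $n\gtrsim L(k/t)^{s-1}$. Using the resulting direction as the next probe gives a vector of constant length, and hence final error $O(\delta)$.

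### 2.3 Several indices

For $r>1$, we add the seed to a vector from the subspace found so far. This plays the role of conditioning on known directions. Adapting test functions to a current estimate also appears in [DJSS10].

The difficulty is that a regression vector may have a large component along an old, imprecisely known direction, and only a tiny component along a new one. We handle both with a single potential. Keep $r$ estimates as the columns of a matrix $G$, and let
$$\Phi(G)=\det(I_r+nG^\top G).$$
Finding a new direction increases $\Phi$. So does finding a longer, and hence more accurate, vector in an old direction. The exchange rule below is the one used for rank-revealing factorizations [GE96] and barycentric spanners [AK08].

Let $\mathcal Q(G)$ be an $n^{-1/2}$-net of the set
$$\big\{v+u:\ v\in\operatorname{span}(G),\ \|v\|\le4\Lambda,\ \ \|u\|_0\le t+r+2,\ \|u\|\le\Lambda\big\}. \tag{2}$$
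To construct it, round toward zero, to multiples of $1/(2\sqrt{nd})$, the entries of $u$ and the coordinates of $v$ in an orthonormal basis of $\operatorname{span}(G)$. The rounded points stay in (2).

> **Algorithm 2 (Seeded subspace search).**
> **Input:** the samples, $r$, $k$, $t$, $\Lambda$.
> 1. Set $G=0\in\mathbb R^{d\times r}$.
> 2. Compute $\widehat\beta_b(a)$ for all $a\in\mathcal Q(G)$ and all $b\in\{-\infty,y_1,\dots,y_n\}$.
> 3. If replacing one column of $G$ by one of these vectors more than doubles $\Phi(G)$, make the replacement and go to step 2.
> 4. **Return** $\widehat V=\operatorname{span}(G)$.

Algorithm 1 depends on $b$ only through the set $\{i:y_i\le b\}$. Step 2 therefore covers every real threshold.

## 3 Preliminaries

### 3.1 Hermite polynomials

Let $\mathrm{He}_j$ be the probabilists' Hermite polynomials. The products $h_\alpha(z)=\prod_i\mathrm{He}_{\alpha_i}(z_i)/\sqrt{\alpha_i!}$ form an orthonormal basis under the standard Gaussian law. With $\gamma$ standard Gaussian and $|\rho|\le1$,
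$$e^{i\theta\zeta+\theta^2/2}=\sum_{j\ge0}\frac{(i\theta)^j}{j!}\mathrm{He}_j(\zeta),\qquad \mathrm{He}_j(\zeta)=\mathbb E(\zeta+i\gamma)^j, \tag{3}$$
$$\mathbb E\,h_\alpha\big(\rho z+\sqrt{1-\rho^2}\,\gamma\big)=\rho^{|\alpha|}h_\alpha(z). \tag{4}$$

### 3.2 The leap exponent

For a proper subspace $S\subsetneq\mathbb R^r$, let $z_S$ and $z_\perp$ be the components of $z$ in $S$ and $S^\perp$, written in orthonormal bases.

**Definition 4.** *For $j\ge1$, let*
$$\lambda_j(S)=\sum_{|\alpha|=j}\mathbb E\Big[\mathbb E\big[h_\alpha(z_\perp)\mid z_S,y\big]^2\Big].$$
*Let $s(S)$ be the least $j\ge1$ with $\lambda_j(S)>0$. The leap exponent of $P$ is $s=\max_{S\subsetneq\mathbb R^r}s(S)$.*

If $s(S)=\infty$, then $z_\perp$ is standard Gaussian and independent of $(z_S,y)$. Those directions carry no information, and the model should be written with a smaller $r$. We exclude this case. Appendix A shows that $s$ is then finite and equals the generative leap exponent.

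### 3.3 Restricted models of computation

The *advantage* of a linear space of functions, for a planted law $H_1$ against a null law $H_0$, is
$$\sup_p\ \frac{\mathbb E_{H_1}p-\mathbb E_{H_0}p}{\sqrt{\operatorname{Var}_{H_0}p}}.$$
Small advantage for polynomials of degree $D$ is standard evidence against tests running in time $\exp(\widetilde O(D))$ [KWB19].

A *statistical query* algorithm with tolerance $\tau$ adaptively chooses functions of one sample with values in $[-1,1]$. It receives their expectations up to an adversarial error $\tau$.

### 3.4 Rademacher sums

Let $\epsilon_i$ be independent uniform signs, and let $F:\mathbb R_+\to\mathbb R_+$ be convex and increasing. We use three facts from [LT91, Lemma 6.3, Proposition 2.3, Theorem 4.12].

- **Symmetrization.** For i.i.d. $X_i$ and a class of functions $h$,
$$\mathbb EF\Big(\sup_h\Big|\sum_i (h(X_i)-\mathbb Eh)\Big|\Big)\le\mathbb EF\Big(2\sup_h\Big|\sum_i\epsilon_ih(X_i)\Big|\Big).$$
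- **Lévy's inequality.** For fixed $v_1,\dots,v_n$ in a normed space,
$$\Pr\Big[\max_j\Big\|\sum_{i\le j}\epsilon_iv_i\Big\|>u\Big]\le2\Pr\Big[\Big\|\sum_{i\le n}\epsilon_iv_i\Big\|>u\Big].$$
- **Contraction.** For a bounded $\mathcal T\subset\mathbb R^n$ and $1$-Lipschitz $\varphi_i$ with $\varphi_i(0)=0$,
$$\mathbb EF\Big(\tfrac12\sup_{\tau\in\mathcal T}\Big|\sum_i\epsilon_i\varphi_i(\tau_i)\Big|\Big)\le\mathbb EF\Big(\sup_{\tau\in\mathcal T}\Big|\sum_i\epsilon_i\tau_i\Big|\Big).$$

## 4 Analysis of the Recovery Algorithm

The following is the formal version of Theorem 1.

**Theorem 5.** *In Model 3 with leap exponent $s$, let $1\le t\le k$ be an integer and let $n\ge C\,L\,(k/t)^{s-1}$. With probability at least $1-e^{-5L}$, Algorithm 2 stops in time $(nd)^{O(t)}$ and returns a subspace with $\operatorname{dist}(\widehat V,V)\le C\sqrt{L/n}$.*

The proof rests on four lemmas, proved in Appendix B. Only the first involves randomness. Call a probe *admissible* if $\|a\|_0\le(r+4)k$ and $\|a\|\le5\Lambda$. All probes of Algorithm 2 are admissible, since $r,t\le k$.

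**Lemma 6 (Uniform accuracy).** *If $n\ge CL$, then with probability at least $1-e^{-5L}$,*
$$\|\widehat\beta_b(a)-\beta_b(a)\|\le C_1\delta$$
*for all $b$ and all admissible $a$, where $C_1$ is a constant.*

The second says that a short seed can reproduce any $r$ linear measurements of a sparse vector exactly.

**Lemma 7 (Seeds).** *Let $B\in\mathbb R^{r\times d}$, let $w$ be $k$-sparse, and let $1\le t\le k$. There is a vector $u$ with*
$$Bu=Bw,\qquad\|u\|_0\le t+r+2,\qquad\|u\|\le\sqrt{k/t}\,\|w\|.$$

The third converts the leap exponent into a gradient bound. The bound is uniform over subspaces, which matters because we do not control which subspaces the algorithm visits.

**Lemma 8 (Leaving a subspace).** *There is $\kappa=\kappa(P)>0$ with the following property. For every proper subspace $S\subsetneq\mathbb R^r$ and every $0<\rho\le1$, there are $b\in\mathbb R$, $v\in S$ and $m\in\mathbb R^r$ with $\|v\|\le1$, $\|m\|\le\rho$ and*
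$$\|\Pi_{S^\perp}\nabla f_b(v+m)\|\ge\kappa\rho^{s-1}.$$

The fourth describes the stopping condition.

**Lemma 9 (Stopping).** *Suppose that replacing any one column of $G$ by $g$ gives potential at most $2\Phi(G)$. Then $g=G\omega+h$ for some $\omega,h$ with*
$$\|\omega\|^2\le2r,\qquad\|h\|^2\le2r\big(\sigma_{\min}(G)^2+1/n\big).$$

**Proof of Theorem 5.** Work on the event of Lemma 6, and put $\rho=\sqrt{t/k}$. By the assumption on $n$, the ratio $\delta/\rho^{s-1}$ is below a constant that we may take as small as we wish.

*Running time.* By (1) and Lemma 6, every column of $G$ has norm at most $C$. Hence $1\le\Phi(G)\le(1+Cn)^r$, and there are $O(\log n)$ rounds. In each round,
$$|\mathcal Q(G)|\le(C\sqrt{nd})^r(Cd\sqrt{nd})^{t+r+2}=(nd)^{O(t)}.$$
Each call to Algorithm 1 takes polynomial time.

*The reachable subspace.* Let $G$ be the final matrix, and write
$$G=W\Gamma+E,\qquad\Gamma=W^\top\Sigma G,\qquad E=(I-WW^\top\Sigma)G.$$
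Since $\Sigma^{1/2}W$ has orthonormal columns, we have $\|W\|,\|W^\top\Sigma\|\le\sqrt\Lambda$ and $\|I-WW^\top\Sigma\|\le\Lambda$. The last matrix annihilates $V$, and every column of $G$ is within $C_1\delta$ of $V$. Therefore
$$\|E\|\le\eta:=\Lambda\sqrt r\,C_1\delta.$$

Let $\sigma$ be the smallest singular value of the $r\times r$ matrix $\Gamma$. Then $\sigma_{\min}(G)\le\sqrt\Lambda\,\sigma+\eta$. Let $S\subseteq\mathbb R^r$ be spanned by the left singular vectors of $\Gamma$ whose singular values are at least $\eta$.

We claim that for all $b$, all $v\in S$ with $\|v\|\le2$, and all $\|m\|\le\rho$,
$$\nabla f_b(v+m)=\Gamma\omega+h\quad\text{for some }\|\omega\|\le C,\ \ \|h\|\le C(\sigma+\delta). \tag{5}$$

To see this, choose $\omega_0$ with $\Gamma\omega_0=v$ and $\|\omega_0\|\le\|v\|/\eta$. The vector $G\omega_0=Wv+E\omega_0$ has norm at most $(\sqrt\Lambda+1)\|v\|\le4\Lambda$, and $W^\top\Sigma G\omega_0=v$.

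Next apply Lemma 7 with $B=W^\top\Sigma$ and $w=Wm$. It gives a $(t+r+2)$-sparse $u$ with $W^\top\Sigma u=m$ and $\|u\|\le\sqrt\Lambda$. So $G\omega_0+u$ belongs to (2), and some $a\in\mathcal Q(G)$ satisfies
$$\|W^\top\Sigma a-(v+m)\|\le\sqrt{\Lambda/n}.$$

By (1), Lemma 6 and the bound on the Hessian of $f_b$,
$$\big\|\nabla f_b(v+m)-e^{a^\top\Sigma a/2}\,W^\top\Sigma\,\widehat\beta_b(a)\big\|\le C\delta,$$
where $e^{a^\top\Sigma a/2}\le C$. The algorithm has stopped, so Lemma 9 applies to $g=\widehat\beta_b(a)$. Substituting its decomposition proves (5).

*Every direction is reached.* Suppose that $S\ne\mathbb R^r$. Then $\sigma<\eta$ and $\|\Pi_{S^\perp}\Gamma\|<\eta$. So (5) gives
$$\|\Pi_{S^\perp}\nabla f_b(v+m)\|\le C\delta$$
for all $b,v,m$ as above. This contradicts Lemma 8, because $C\delta<\kappa\rho^{s-1}$. Hence $S=\mathbb R^r$.

*Every direction is accurate.* Let $e$ be a unit left singular vector of $\Gamma$ for $\sigma$. Apply Lemma 8 to the subspace $e^\perp$ with radius $1$. It gives $b$ and a point $v'$ with $\|v'\|\le2$ and $|\langle e,\nabla f_b(v')\rangle|\ge\kappa$.

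Since $S=\mathbb R^r$, we may use (5) at $v'$ with $m=0$. This yields $\kappa\le C(\sigma+\delta)$, so $\sigma\ge c$.

For every $\omega$, we now have $\|G\omega\|\ge\|\Gamma\omega\|/\sqrt\Lambda\ge c\|\omega\|$, while $G\omega$ is within $\eta\|\omega\|$ of $V$. Thus $\widehat V$ has dimension $r$, and each of its unit vectors is within $C\delta$ of $V$. For subspaces of equal dimension, this means $\operatorname{dist}(\widehat V,V)\le C\delta$. ∎

## 5 Computational Lower Bounds

In this section $\Sigma=I$ and $4r\le k\le d$. As in [DLB25], we reveal the features that precede the hardest leap.

Fix $S$ with $s(S)=s$, and write $\lambda_j=\lambda_j(S)$. Let $k'=\lfloor k/r\rfloor-1\ge k/(2r)$ and $d'=\lfloor d/r\rfloor-1\ge d/(2r)$. Draw $w\in\mathbb R^{d'}$ uniformly among vectors with exactly $k'$ non-zero entries, each equal to $\pm1/\sqrt{k'}$.

Define the isometry $W_w$ as follows. It maps $S$ onto the first $\dim S$ coordinates. It maps an orthonormal basis of $S^\perp$ to copies of $w$ placed in disjoint blocks of $d'$ further coordinates. It has at most $k$ non-zero rows.

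A sample then consists of $\ell=(z_S,y)$ and the remaining input coordinates $x'$. Let $U_w$ be the matrix whose columns are the copies of $w$. Then $U_w^\top x'=z_\perp$ and $U_w^\top U_{w'}=\langle w,w'\rangle I$.

**Problem 10.** *Distinguish the following laws on $n$ samples.*

- *$H_0$: each $\ell_i$ has its law under $P$, and $x_i'$ is an independent standard Gaussian vector.*
- *$H_1$: $w$ is drawn once, and the samples follow Model 3 with $W=W_w$.*

A learner with error at most $1/4$ solves this problem. The top eigenvector $\widehat w$ of the first $d'\times d'$ diagonal block of $\Pi_{\widehat V}$ that carries $w$ satisfies $\langle\widehat w,w\rangle^2\ge1/2$. Choose $|\alpha|=s$ with $\zeta_\alpha(\ell):=\mathbb E[h_\alpha(z_\perp)\mid\ell]\not\equiv0$. On a fresh sample, the statistic $\operatorname{sign}(\zeta_\alpha(\ell))\,h_\alpha(U_{\widehat w}^\top x')$ has bounded variance. Its mean is $0$ under $H_0$ and, by (4), $\langle\widehat w,w\rangle^s\,\mathbb E|\zeta_\alpha|$ under $H_1$. A constant number of extra samples therefore suffices.

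For an integer $D\ge1$, define
$$\Delta_D=\max\Big\{\sqrt{D/d},\ \frac{D}{k\log(2+dD/k^2)}\Big\}.$$

**Lemma 11 (Overlap moments).** *For independent $w,w'$ and integers $1\le J\le D$,*
$$\big(\mathbb E|\langle w,w'\rangle|^J\big)^{1/J}\le C\Delta_D\sqrt{J/D}.$$

**Theorem 12 (Low-degree bound).** *Let $s\ge2$. Consider polynomials of degree at most $D$ in $x_1',\dots,x_n'$ whose coefficients are arbitrary square-integrable functions of $\ell_1,\dots,\ell_n$. If $\vartheta:=\max(1,n/D)\,\Delta_D^s\le c$, then their squared advantage in Problem 10 is at most $C\vartheta$.*

**Theorem 13 (Statistical query bound).** *Suppose that $\chi^2:=\sum_j\lambda_j<\infty$, $D\ge s$ and $d\ge C$. Consider any algorithm making at most $e^D/10$ queries of tolerance $\tau\ge C\Delta_D^{s/2}$. For some $W_w$ and some valid answers, it has $\operatorname{dist}(\widehat V,V)>1/2$ with probability at least $1/2$.*

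The threshold in Theorem 12 has the same form as the one for sparse tensor PCA in [CdO21], with $n$ in place of the squared signal strength.

To obtain Theorem 2, assume $k^2\le td^{1-a}$ for a fixed $a>0$, and take $D=\lceil t\log d\rceil$. Then $\log(2+dD/k^2)\ge a\log d$ and $\sqrt{D/d}\le(t/k)\sqrt{2d^{-a}\log d}$. Hence $\Delta_D\le C_a\,t/k$, and both parts follow.

### 5.1 Low-degree polynomials

**Proof of Theorem 12.** The advantage is non-decreasing in $n$, so assume $n\ge D$. For one sample, set
$$R_{w,j}=\sum_{|\alpha|=j}\zeta_\alpha(\ell)\,h_\alpha(U_w^\top x').$$
Then $R_{w,0}=1$, and $R_{w,j}=0$ for $0<j<s$.

Expand a polynomial in the Hermite basis of an orthonormal frame that extends $U_w$. This shows that the expectation of its degree-$j$ part under $W_w$ is its $H_0$ inner product with $R_{w,j}$. By (4),
$$\langle R_{w,j},R_{w',j'}\rangle_{H_0}=\mathbf 1_{j=j'}\,\lambda_j\langle w,w'\rangle^j. \tag{6}$$

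On our class of functions, expectation under $H_1$ is therefore represented by
$$\mathbb E_w\sum_{j_1+\dots+j_n\le D}\ \prod_iR_{w,j_i}(\ell_i,x_i').$$
Its squared norm minus one is the squared advantage, so
$$\mathrm{Adv}^2=\sum_{J=s}^DA_J\,\mathbb E\langle w,w'\rangle^J,$$
where $A_J$ is the coefficient of $\theta^J$ in $\big(1+\sum_{j\ge s}\lambda_j\theta^j\big)^n$.

By Jensen's inequality, (3) and the multinomial theorem,
$$\lambda_j\le\sum_{|\alpha|=j}\mathbb Eh_\alpha(z_\perp)^2\le\frac{\mathbb E(\|z_\perp\|^2+\|\gamma\|^2)^j}{j!}\le B^j$$
for a constant $B$, since $z$ is sub-Gaussian. All coefficients of the power series are non-negative. Evaluating it at $\theta=(J/n)^{1/s}/(2B)$ gives
$$A_J\le\theta^{-J}\exp\big(2n(B\theta)^s\big)\le(2eB)^J(n/J)^{J/s}.$$

Since $s\ge2$, we have $(n/J)^{1/s}\sqrt{J/D}\le(n/D)^{1/s}$ for $J\le D$. Lemma 11 now yields
$$\mathrm{Adv}^2\le\sum_{J\ge s}\big(C\vartheta^{1/s}\big)^J\le C\vartheta. \qquad ∎$$

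### 5.2 Statistical queries

**Proof of Theorem 13.** We use the average-correlation argument of [FGR+17]. As $\chi^2<\infty$, one sample under $W_w$ has density $R_w=\sum_jR_{w,j}$ with respect to the null law. By (6),
$$|\langle R_w-1,R_{w'}-1\rangle|\le\chi^2|\langle w,w'\rangle|^s.$$

Fix a query $q$. Let $A$ be the set of $w$ with $\langle q,R_w-1\rangle>\tau$, and suppose that it has probability $\pi>0$. By Cauchy–Schwarz, Jensen's inequality and Lemma 11,
$$\tau^2\le\big\|\mathbb E[R_w-1\mid A]\big\|^2\le\chi^2\,\mathbb E\big[|\langle w,w'\rangle|^s\mid w,w'\in A\big]\le\chi^2(C\Delta_D)^s\pi^{-2s/D}.$$
If the constant in the assumption on $\tau$ is large enough, this forces $\pi\le e^{-D}$. The same holds for $-q$.

Fix the algorithm's randomness, and answer every query by its null expectation. These answers are valid for all but a $1/5$ fraction of the vectors $w$, and they produce an output $\widehat V$ that does not depend on $w$.

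Success requires $\dim\widehat V=r$ and $\|\Pi_{\widehat V}\bar w\|^2\ge1/2$, where $\bar w\in\mathbb R^d$ is the first copy of $w$. This squared norm has mean at most $r/d'$. The success probability, averaged over $w$, is therefore at most $1/5+2r/d'<1/2$. ∎

## 6 Information-theoretic Lower Bound

For completeness, we record the standard Fano argument for the error rate. Let $\Sigma=I$. Call $P$ *regular* if the one-sample laws satisfy $\mathrm{KL}(P_W\|P_{W'})\le C\|W-W'\|_F^2$. This holds in (SMIM) whenever $y$ is a Lipschitz function of $z$ plus independent Gaussian noise.

**Proposition 14.** *Let $P$ be regular, $4r\le k\le d/4$, $d\ge C$ and $\varepsilon\le1/20$. An estimator that has error at most $\varepsilon$ with probability $2/3$ for every $W$ needs $n\ge cL/\varepsilon^2$.*

**Proof.** The sparse Varshamov–Gilbert bound gives $e^{cL}$ unit vectors $v$ on the last $d-r$ coordinates that are $(k-r)$-sparse and at pairwise distance at least $1/2$. Put $\theta=10\varepsilon$ and
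$$W_v=\big[\sqrt{1-\theta^2}\,e_1+\theta v,\ e_2,\dots,e_r\big].$$
The difference of two of the associated projectors maps $e_1$ to $\theta\sqrt{1-\theta^2}\,(v-v')$. So the index spaces are more than $2\varepsilon$ apart. The $n$-sample divergences are at most $Cn\varepsilon^2$. By Fano's inequality, the failure probability is at least $1-(Cn\varepsilon^2+\log2)/(cL)$. ∎

## Appendix A. Relation to the generative leap

The exponent of [DLB25] is defined along a chain $\{0\}=S_0\subsetneq S_1\subsetneq\dots\subsetneq\mathbb R^r$. Given $S_i$, take the Hermite tensor of order $s(S_i)$ of $z_{S_i^\perp}$, and condition it on $(z_{S_i},y)$. The space $S_{i+1}$ is obtained by adding the directions that this conditional tensor spans. The generative leap is $s^\star=\max_is(S_i)$. It is finite when each $s(S_i)$ is, and clearly $s^\star\le s$.

For the converse, fix a proper subspace $S$, and let $i$ be the largest index with $S_i\subseteq S$. Choose an orthonormal basis of $S_i^\perp$ adapted to $(S\cap S_i^\perp)\oplus S^\perp$. Because $S_{i+1}\not\subseteq S$, some product
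$$h_\alpha(z_{S\cap S_i^\perp})\,h_{\alpha'}(z_{S^\perp}),\qquad|\alpha|+|\alpha'|=s(S_i),\quad|\alpha'|\ge1,$$
has non-zero conditional expectation given $(z_{S_i},y)$. By the tower property, $\mathbb E[h_{\alpha'}(z_{S^\perp})\mid z_S,y]\not\equiv0$. So $s(S)\le|\alpha'|\le s^\star$, and $s=s^\star$.

## Appendix B. Deferred proofs

### B.1 Proof of Lemma 6

Let $K=\min\{(r+4)k,d\}$. Write $\widehat\Sigma$, $\widehat\mu_b$ and $\widehat\nu_b$ for the empirical versions of $\mathbb Exx^\top$, $\mu_b$ and $\nu_b$.

**Step 1: concentration.** We show that, with probability at least $1-e^{-5L}$,
$$|\widehat\mu_b(a)-\mu_b(a)|\le C\delta,\qquad\|\widehat\nu_b(a)-\nu_b(a)\|_{(k)}\le C\delta,\qquad\|(\widehat\Sigma-\Sigma)v\|_{(k)}\le C\delta\|v\| \tag{7}$$
for all $b$, all admissible $a$ and all $K$-sparse $v$.

Every unit linear form in $x$ has sub-Gaussian norm at most $C$. The third bound therefore follows from Bernstein's inequality and a union bound over $1/4$-nets of the sparse unit spheres, which have $e^{O(L)}$ points in total.

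For the first two bounds, fix:

- a support $A$ of size $K$;
- a function $\psi\in\{\operatorname{cas},\operatorname{cas}'\}$;
- a weight $q(x)$, equal either to $1$ or to $\langle e,x\rangle$, with $e$ in a $1/2$-net of the unit sphere on some $k$ coordinates.

There are $e^{O(L)}$ such choices. With $q_i=q(x_i)$, it suffices to show for each of them that
$$Z=\sup_{b,\ \operatorname{supp}a\subseteq A,\ \|a\|\le5\Lambda}\Big|\sum_i\Big(\mathbf 1_{y_i\le b}\,q_i\,\psi(\langle a,x_i\rangle)-\mathbb E\big[\mathbf 1_{y\le b}\,q(x)\,\psi(\langle a,x\rangle)\big]\Big)\Big|$$
is at most $C\sqrt{nL}$.

Symmetrize, condition on the samples, and sort them by label. The supremum over $b$ becomes a maximum over partial sums. Lévy's inequality then gives, for $\theta>0$,
$$\mathbb Ee^{\theta Z}\le2\,\mathbb E\exp\Big(2\theta\sup_a\Big|\sum_i\epsilon_iq_i\psi(\langle a,x_i\rangle)\Big|\Big).$$

The function $\psi$ is $\sqrt2$-Lipschitz with $\psi(0)=1$. Split off this constant term using $2e^{\alpha+\alpha'}\le e^{2\alpha}+e^{2\alpha'}$. Apply contraction to the remainder, with $\tau_i=q_i\langle a,x_i\rangle$ and $\varphi_i(\tau)=q_i(\psi(\tau/q_i)-1)/\sqrt2$, omitting indices with $q_i=0$. We obtain
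$$\mathbb Ee^{\theta Z}\le\mathbb E\exp\Big(4\theta\Big|\sum_i\epsilon_iq_i\Big|\Big)+\mathbb E\exp\Big(C\theta\Big\|\sum_i\epsilon_iq_i\,(x_i)_A\Big\|\Big).$$

Bound the last norm by twice a maximum over a $1/2$-net with at most $5^K$ points. For each unit $v$, the variables $\epsilon_iq_i\langle v,x_i\rangle$ are independent, centered and sub-exponential, and so are the $\epsilon_iq_i$. Hence
$$\mathbb Ee^{\theta Z}\le3\cdot5^Ke^{Cn\theta^2}\qquad\text{for }\theta\le c.$$
Take $\theta=\delta$. Markov's inequality and a union bound prove (7).

**Step 2: regression.** Fix $a$ and $b$, and let $\beta=\beta_b(a)$. By (1), $\beta$ is $k$-sparse, $\|\beta\|\le C\le n$, and $\Sigma\beta=\nu+\mu\Sigma a$. The residual vector of Algorithm 1 at $\beta$ is
$$\widehat\nu+\widehat\mu\widehat\Sigma a-\widehat\Sigma\beta=(\widehat\nu-\nu)+(\widehat\mu-\mu)\Sigma a+\widehat\mu(\widehat\Sigma-\Sigma)a-(\widehat\Sigma-\Sigma)\beta.$$
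By (7), its $\|\cdot\|_{(k)}$ norm is at most $C_0\delta$ for a constant $C_0\ge1$.

Let $M=50\Lambda$, and let $\beta+h$ be the solution found in step 2 of Algorithm 1. Sparsity of $\beta$ gives $\|\beta+h\|_1-\|\beta\|_1\ge\|h\|_1-2\sqrt k\|h\|$. Comparing objective values,
$$\frac{\|h\|_1}{\sqrt k}+M\|\widehat\Sigma h\|_{(k)}\le2\|h\|+3MC_0\delta.$$

Suppose that $\|h\|>2MC_0\delta$. Then $\|h\|_1\le4\sqrt k\|h\|$ and $\|\widehat\Sigma h\|_{(k)}\le4\|h\|/M$. Sort the entries of $h$ by magnitude and split them into consecutive blocks $h_j$ of size $k$. Then
$$\sum_j\|h_j\|\le\|h\|+\|h\|_1/\sqrt k\le5\|h\|.$$
It follows that
$$h^\top\widehat\Sigma h\le5\|h\|\,\|\widehat\Sigma h\|_{(k)}\le0.4\,\|h\|^2/\Lambda.$$
On the other hand, applying (7) to pairs of blocks gives $h^\top\widehat\Sigma h\ge(1/\Lambda-25C\delta)\|h\|^2$. These bounds are incompatible for small $\delta$.

So $\|h\|\le2MC_0\delta$. Since $\beta$ is $k$-sparse, truncation to the $k$ largest entries at most doubles the error. ∎

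### B.2 Proof of Lemma 7

Let $p=t/k$ and $A=\operatorname{supp}(w)$, and let $B_j$ be the $j$-th column of $B$. Consider the polytope of $\theta\in[0,1]^A$ that satisfy
$$\sum_j\theta_jw_jB_j=p\,Bw,\qquad\sum_j\theta_jw_j^2=p\|w\|^2,\qquad\sum_j\theta_j=p|A|.$$
It contains the constant vector $p$, so it has a vertex $\theta$.

There are $r+2$ equations, so at most $r+2$ coordinates of the vertex lie strictly between $0$ and $1$. At most $p|A|\le t$ coordinates equal $1$. Set $u_j=\theta_jw_j/p$ for $j\in A$, and $u_j=0$ otherwise. Then $u$ is $(t+r+2)$-sparse, $Bu=Bw$, and
$$\|u\|^2\le p^{-2}\sum_j\theta_jw_j^2=\|w\|^2/p. \qquad ∎$$

### B.3 Proof of Lemma 8

Write $\partial_e$ for the derivative in direction $e$, and define
$$H(S)=\sup\big\{|\partial_e^jf_b(v)|:\ b\in\mathbb R,\ 1\le j\le s,\ v\in S,\ e\in S^\perp,\ \|v\|,\|e\|\le1\big\}.$$

**Positivity.** Suppose that $H(S)=0$. The function
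$$\phi_b(m)=\tfrac{1+i}2f_b(m)+\tfrac{1-i}2f_b(-m)=e^{\|m\|^2/2}\,\mathbb E\big[\mathbf 1_{y\le b}e^{i\langle m,z\rangle}\big]$$
then has the same vanishing derivatives. For $v\in S$ and a unit vector $e\in S^\perp$, (3) gives
$$\partial_e^j\phi_b(v)=i^je^{\|v\|^2/2}\,\mathbb E\big[\mathbf 1_{y\le b}\,e^{i\langle v,z\rangle}\,\mathrm{He}_j(\langle e,z\rangle)\big].$$

The expectation is analytic in $v$, since $z$ is sub-Gaussian. It vanishes on the unit ball of $S$, hence on all of $S$, for every $b$. Uniqueness of Fourier transforms and of distribution functions gives
$$\mathbb E\big[\mathrm{He}_j(\langle e,z\rangle)\mid z_S,y\big]=0\qquad\text{for }1\le j\le s.$$
As $e$ and $j$ vary, these polynomials span all polynomials on $S^\perp$ of degree at most $s$ with zero Gaussian mean. Thus $s(S)>s$, a contradiction.

**Uniformity.** Write $v=\Pi_Sv'$ and $e=(I-\Pi_S)e'$, with $v'$ and $e'$ in the unit ball. The derivative bounds on $f_b$ show that $H$ is a Lipschitz function of $\Pi_S$. The orthogonal projectors of rank less than $r$ form a compact set. So $H(S)\ge H_0>0$ for all proper $S$.

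**Scaling.** Choose $b,j,v$ and a unit $e\in S^\perp$ with $|\partial_e^jf_b(v)|\ge H_0/2$. Let $q(\theta)=\partial_ef_b(v+\theta e)$, and let $q_0$ be its Taylor polynomial of degree $s-1$ at zero.

The coefficient of $\theta^{j-1}$ in $q_0$ has magnitude at least $H_0/(2(s-1)!)$. All norms on polynomials of degree at most $s-1$ are equivalent. Applying this to $\theta\mapsto q_0(\rho\theta)$ gives
$$\max_{|\theta|\le\rho}|q_0(\theta)|\ge c\rho^{j-1}\ge c\rho^{s-1}.$$

The Taylor remainder is at most $C\rho^s$. So for $\rho$ below a constant $\rho_0$, some $m=\theta e$ with $|\theta|\le\rho$ satisfies
$$|\langle e,\nabla f_b(v+m)\rangle|\ge\tfrac c2\rho^{s-1}.$$
For $\rho_0<\rho\le1$, use the point found for $\rho_0$. The lemma follows with $\kappa=\frac c2\rho_0^{s-1}$. ∎

### B.4 Proof of Lemma 9

Append $r+1$ coordinates by setting
$$\widetilde G=\begin{pmatrix}G\\ n^{-1/2}I_r\\0\end{pmatrix},\qquad\widetilde g=\begin{pmatrix}g\\0\\ n^{-1/2}\end{pmatrix}.$$
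Up to the factor $n^r$, the potential $\Phi(G)$ is the squared volume spanned by the columns of $\widetilde G$. The same holds after replacing column $j$ of $G$ by $g$ and column $j$ of $\widetilde G$ by $\widetilde g$.

Write $\widetilde g=\widetilde G\omega+\widetilde h$, with $\widetilde h$ orthogonal to the columns of $\widetilde G$. The squared distance from column $j$ to the span of the other columns is $1/[(\widetilde G^\top\widetilde G)^{-1}]_{jj}$. So the replacement multiplies the squared volume by
$$\omega_j^2+\|\widetilde h\|^2\,[(\widetilde G^\top\widetilde G)^{-1}]_{jj},$$
which is at most $2$ by assumption. Summing over $j$ gives
$$\|\omega\|^2+\frac{\|\widetilde h\|^2}{\sigma_{\min}(G)^2+1/n}\le2r.$$
Take $h$ to be the first $d$ coordinates of $\widetilde h$. ∎

### B.5 Proof of Lemma 11

The variable $Z=k'\langle w,w'\rangle$ is a sum of $N$ independent signs, where $N$ is hypergeometric with mean $k'^2/d'\le2k^2/d$. The moment generating function of $N$ is at most that of the corresponding binomial law. For $\theta>0$, this gives
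$$\mathbb Ee^{\theta Z}=\mathbb E(\cosh\theta)^N\le\exp\Big(\frac{2k^2}d(\cosh\theta-1)\Big)\le\exp\Big(\frac{k^2}d\theta^2e^\theta\Big).$$

Put
$$X=\frac{dD}{k^2},\qquad\theta_0=\frac D{k\Delta_D}=\min\{\sqrt X,\ \log(2+X)\},\qquad\theta=\frac{\theta_0}2\sqrt{J/D}.$$
The exponent above is then at most $J\theta_0^2\sqrt{2+X}/(4X)$. This is at most $CJ$: use $\theta_0^2\le X$ when $X\le1$, and $\theta_0\le\log(2+X)$ when $X>1$.

Finally, $|Z|^J\le(J/\theta)^Je^{\theta|Z|}$ and $Z$ is symmetric. Hence
$$\big(\mathbb E|Z|^J\big)^{1/J}\le CJ/\theta\le Ck\Delta_D\sqrt{J/D}.$$
Dividing by $k'\ge k/(2r)$ completes the proof. ∎
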